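# Price paths generated by market power in energy equilibrium models: exact characterization and lower bounds for calibration

Claude

*Autonomous unpublished manuscript*

**Abstract** Equilibrium models for gas and electricity give each trader a factor $\delta\in[0,1]$ that interpolates between price taking and Cournot behavior. We determine how consumer prices can depend on these factors, in deterministic markets with convex costs and an affine inverse demand with symmetric negative definite slope. When the factors grow proportionally from zero, prices trace a curve of length at most $R/2$, where $R$ is a weighted norm of the strategic traders' competitive sales. Up to reparametrization this is the only restriction: every such curve occurs for suitable convex costs and demand intercept. With one consumer market and one strategic firm, a three-node network suffices. If $R$ is left free, a function of $t\in[0,1]$ is a price path if and only if it is Lipschitz in $\sqrt t$ and has a square-integrable derivative. We also prove lower bounds for calibration. Fitting $k$ factors to observed prices within $\varepsilon$ takes $(\Theta(\sqrt k/\varepsilon))^k$ black-box runs of the model in the worst case, for normalized sales and small $\varepsilon$. With all the data known, exact fitting is NP-hard for one factor and linear costs. It is complete for the existential theory of the reals for many factors and quadratic costs.

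## 1 Introduction

Large suppliers of natural gas and electricity rarely behave as price takers or as pure Cournot players. Equilibrium models therefore assign to each trader a factor $\delta^j\in[0,1]$ measuring its market power. These factors cannot be observed. They are postulated, varied in sensitivity studies, or calibrated to historical data.

Luna, Sagastizábal and Solodov [14] showed that the complementarity model with such factors is equivalent to a game of cost minimization. For the European gas network they also compared the equilibria with and without market power, and found the competitive prices to be systematically lower. It is natural to ask how much of this comparison follows from the structure of the model, and whether that structure helps to recover the factors from prices.

Some facts are known. With affine demand of symmetric slope, the equilibrium solves a convex program [13], [11]. Uniqueness is studied in [3], where sales are seen to move in either direction when market power is removed. Counterintuitive effects of strategic behavior in linked markets and congested grids go back to [7] and [8]. Inference about conduct when costs are unknown is the subject of [6] and [9], and inverse optimization with noisy data is NP-hard [2]. In mathematical terms, we are dealing with a linear image of a regularization path. Such paths can have exponentially many pieces [12], [15], or infinite length [5]. To our knowledge, the price paths that can occur have not been characterized.

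In this work we give such a characterization, for deterministic markets with convex costs and affine demand of symmetric negative definite slope. Section 3 bounds the length and regularity of the path traced by prices when the factors grow proportionally. Section 4 shows that there are no further restrictions. For one consumer market and one strategic firm, every curve of admissible length arises on a three-node network. The general constructions use a producer with a joint convex cost. Section 5 gives lower bounds for calibration from prices.

Regarding notation, $\langle\cdot,\cdot\rangle$ and $|\cdot|_2$ are the Euclidean inner product and norm, and $[\cdot]^+:=\max\{0,\cdot\}$. Given the demand slope $P$, quantities and prices are measured by
$$(x,y):=\langle -Px,y\rangle,\qquad |x|:=(x,x)^{1/2},\qquad \|p\|:=\langle -P^{-1}p,p\rangle^{1/2},$$
so that $\|Px\|=|x|$. In constructions with a single consumer market we choose units so that $P=-1$.

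## 2 The Market

### 2.1 Agents and Equilibrium

We use the implicit model of [14], merging investment and operational variables and counting network operators among the producers. Feasible sets are polytopes. Costs are finite convex functions, not necessarily smooth (see Remark 8).

Given input prices $\pi_P$, the $i$-th producer solves
$$\max_{q\in X_P^i}\ \langle S_P^iq,\pi_P\rangle-c_P^i(q).\tag{1}$$
The $j$-th trader buys $B_T^jq_T^j$ and sells $y^j:=S_T^jq_T^j\in\mathbb R^M_{\ge0}$ in $M$ consumer markets. Given $\pi_P$, the consumer price $\pi$, and its rivals' sales, it solves
$$\max_{q_T^j\in X_T^j}\ \langle y^j,\pi\rangle+\delta^j\Big\langle y^j,\ P\sum_l y^l+d_0-\pi\Big\rangle-\langle B_T^jq_T^j,\pi_P\rangle-c_T^j(q_T^j).\tag{2}$$
At an equilibrium all agents act optimally, and
$$\sum_iS_P^iq_P^i=\sum_jB_T^jq_T^j,\qquad \pi=PQ+d_0,\quad\text{where } Q:=\sum_jy^j.\tag{3}$$

Throughout, $P$ is symmetric negative definite and the first condition in (3) is feasible. Traders $1,\dots,k$ are *strategic*, with factors $\delta\in[0,1]^k$. The others have $\delta^j=0$. By a *market* we mean all the data except $\delta$.

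### 2.2 Comparing Two Equilibria

Let $C(y)$ be the least total cost of a plan that clears the input markets and has sales $y=(y^j)_j$, with $C(y)=+\infty$ if there is none. This function is convex. The first item below is the known convex reformulation [13], [11].

**Proposition 1.**

1. *The equilibrium sales are the solutions of*
$$\min_y\ C(y)-\langle d_0,Q\rangle+\tfrac12|Q|^2+\tfrac12\sum_{j=1}^k\delta^j|y^j|^2.\tag{4}$$
2. *If $(y,\pi)$ and $(\tilde y,\tilde\pi)$ are equilibria for $\delta$ and $\tilde\delta$, then*
$$\|\pi-\tilde\pi\|^2\le\sum_{j=1}^k\Big[(\delta^j+\tilde\delta^j)(y^j,\tilde y^j)-\delta^j|y^j|^2-\tilde\delta^j|\tilde y^j|^2\Big],\tag{5}$$
*or, equivalently,*
$$\|\pi-\tilde\pi\|^2+\sum_{j=1}^k\Big|\sqrt{\delta^j}\,y^j-\sqrt{\tilde\delta^j}\,\tilde y^j\Big|^2\le\sum_{j=1}^k\Big(\sqrt{\delta^j}-\sqrt{\tilde\delta^j}\Big)^2(y^j,\tilde y^j).\tag{6}$$

*Proof.* The first two terms in (2) are smooth and concave in $y^j$. Under (3) their gradient is
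$$p^j:=\pi+\delta^jPy^j.\tag{7}$$
Hence a trader's plan solves (2) exactly when it is optimal for a price taker selling at $p^j$. Adding the agents' optimality inequalities, the payments at price $\pi_P$ cancel and we obtain $p\in\partial C(y)$.

Conversely, if $p\in\partial C(y)$, a least-cost plan for $y$ maximizes total profit at prices $p$, subject to input clearing. The constraints are linear and the costs finite, so a multiplier $\pi_P$ exists. At this price each agent's plan is individually optimal. Since $p\in\partial C(y)$ is the optimality condition of (4), item 1 follows.

By monotonicity of $\partial C$,
$$0\le\sum_j\langle p^j-\tilde p^j,y^j-\tilde y^j\rangle=-|Q-\tilde Q|^2-\sum_j(\delta^jy^j-\tilde\delta^j\tilde y^j,\ y^j-\tilde y^j).$$
Expanding gives (5), and completing squares gives (6). □

Equilibria exist by compactness. By (6), the consumer price is a single-valued continuous function $\pi(\delta)$. Likewise, $y^j$ is unique and continuous wherever $\delta^j>0$.

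## 3 Restrictions on the Price Path

Fix target factors $\bar\delta\in(0,1]^k$. The *price path* is $\gamma(t):=\pi(t\bar\delta)$, for $t\in[0,1]$. Let $\bar y$ be the sales in any competitive equilibrium, that is, for $\delta=0$, and set
$$R:=\Big(\sum_{j=1}^k\bar\delta^j|\bar y^j|^2\Big)^{1/2}.\tag{8}$$

**Theorem 2 (Length and Regularity).** *The price path has length at most $R/2$ in the norm $\|\cdot\|$. Moreover,*
$$\|\gamma(t)-\gamma(s)\|\le R\,\big|\sqrt t-\sqrt s\big|\qquad\text{and}\qquad\int_0^1\|\gamma'(t)\|^2dt\le\frac{R^2}2.\tag{9}$$

*Proof.* Let $y(t)$ be equilibrium sales for $t\bar\delta$, with $y(0)=\bar y$. Put
$$r(t):=\Big(\sum_j\bar\delta^j|y^j(t)|^2\Big)^{1/2},\qquad m(t):=t\,r(t).$$
For $s<t$, (5) and the Cauchy–Schwarz inequality give
$$\|\gamma(t)-\gamma(s)\|^2\le(s+t)r(s)r(t)-s\,r(s)^2-t\,r(t)^2=\big(r(s)-r(t)\big)\big(m(t)-m(s)\big).\tag{10}$$
If $r(t)>r(s)$, then $m(t)>m(s)$ and the right-hand side would be negative. So $r$ is nonincreasing. Also $m(t)\ge m(s)$: this follows from (10) if $r(t)<r(s)$, and is obvious otherwise.

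For a partition $0=t_0<\dots<t_n=1$, take square roots in (10) and apply Cauchy–Schwarz again. Both sums telescope:
$$\sum_i\|\gamma(t_i)-\gamma(t_{i-1})\|\le\sqrt{\big(r(0)-r(1)\big)\big(m(1)-m(0)\big)}=\sqrt{\big(R-r(1)\big)r(1)}\le\frac R2.$$

The first inequality in (9) follows from (6) and $r\le R$. It makes $\gamma$ absolutely continuous. Finally, $m(t)-m(s)\le(t-s)r(t)$, so (10) yields
$$\frac{\|\gamma(t)-\gamma(s)\|^2}{t-s}\le\big(r(s)-r(t)\big)r(t)\le\frac{r(s)^2-r(t)^2}2.$$
Summing over dyadic partitions and using Fatou's lemma gives the second inequality. □

To interpret the result, consider one consumer market with competitive price $\pi_0>0$, demand elasticity $e>0$ at that price, and competitive market shares $s_j$. All the rises and falls of the price, added together, amount to at most
$$\frac{\pi_0}{2e}\Big(\sum_j\bar\delta^js_j^2\Big)^{1/2},$$
whatever the supply network.

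## 4 Markets with Prescribed Prices

A curve has length at most $R/2$ exactly when it can be parametrized by a 1-Lipschitz map on $[0,R/2]$. We now realize all such maps, using the parameter $\sigma=Rt/(1+t)$.

### 4.1 A Three-Node Network

Consider three nodes joined by lines of equal reactance, with consumers at node 3. A strategic firm generates $a$ at node 3 and $b$ at node 1, at convex costs $c_A(a)$ and $c_B(b)$. A price taker generates $z$ at node 2, at constant unit cost $c_F$.

Only the line from node 1 to node 3 is limited. It carries $(2b+z)/3$, and we write its limit as $2b+z\le K$. In the terms of Section 2, the grid operator is a producer offering up to $K$ units of capacity at no cost. The two traders buy $2b$ and $z$ units, at a price $\lambda$. We take $\bar\delta=1$.

**Theorem 3 (Three Nodes Suffice).** *Let $K\ge R>0$ and $\pi_0\in\mathbb R$, and let $f:[0,R/2]\to\mathbb R$ be 1-Lipschitz with $f(0)=0$. For the demand $\pi=\pi_0+K-Q$, there are costs $c_A,c_B,c_F$ such that every $\delta\in[0,1]$ has an equilibrium in which the firm sells $R/(1+\delta)$ and*
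$$\pi(\delta)=\pi_0+f\Big(\frac{R\delta}{1+\delta}\Big).$$
*The costs can be taken piecewise linear if $f$ has finitely many pieces, all of slope $\pm1$. They can be taken continuously differentiable if $f$ has Lipschitz constant less than 1.*

*Proof.* The functions $u(\sigma):=\sigma+f(\sigma)$ and $v(\sigma):=\sigma-f(\sigma)$ are nondecreasing, with values in $[0,R]$. Hence each of the sets
$$\Big\{\Big(\tfrac{R-u(\sigma)}2,\ \pi_0-v(\sigma)\Big)\Big\}_\sigma,\qquad\Big\{\Big(\tfrac{R-v(\sigma)}2,\ \pi_0-R-u(\sigma)\Big)\Big\}_\sigma\tag{11}$$
lies in the graph of a bounded nondecreasing function with its jumps filled in. Let $c_A$ and $c_B$ be primitives of these two functions. Take $c_F:=\pi_0-R/2$, with bounds $a,b\in[0,R/2]$ and $z\in[0,K]$.

Given $\delta$, evaluate $f,u,v$ at $\sigma:=R\delta/(1+\delta)$ and set
$$a=\frac{R-u}2,\qquad b=\frac{R-v}2,\qquad z=K-2b,\qquad\lambda=\frac R2+f\ge0.$$
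These quantities are feasible. Since $Q=K+a-b=K-f$, the price is $\pi=\pi_0+f$. The operator sells all its capacity at a nonnegative price, and the price taker has zero margin, so both act optimally.

The firm sells $y=a+b=R-\sigma=R/(1+\delta)$, so that $\delta y=\sigma$. Its net marginal revenues at the two plants are
$$\pi-\sigma=\pi_0-v\qquad\text{and}\qquad\pi-\sigma-2\lambda=\pi_0-R-u.$$
By (11) they belong to $\partial c_A(a)$ and $\partial c_B(b)$, so the firm acts optimally too.

Where $f$ has slope $\pm1$, one of $u,v$ is constant, so in the first special case the sets (11) are staircases. In the second, both $u$ and $v$ are strictly increasing, and the sets are graphs of continuous functions. □

The passage from $f$ to (11) is Minty's correspondence between nonexpansive maps and monotone graphs [16]. All marginal costs can be taken nonnegative when $\pi_0\ge2R$.

The mechanism is the familiar effect of loop flows; see [8]. Withholding one unit at node 3 lowers supply by one. Withholding one unit at node 1 makes room for two competitive units, and so raises supply by one. The supply curves decide in which order the firm uses these two options.

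**Example 4.** Let $\pi=32-Q$, $K=12$ and $c_F=14$. At node 3 the firm has 4 units of capacity at cost 12 and 2 units at cost 16. At node 1 it has 4 units at cost 4 and 2 units at cost 8. The following are equilibria.

| $\delta$ | $a$ | $b$ | $z$ | $\lambda$ | $\pi$ |
|---|---|---|---|---|---|
| 0 | 6 | 6 | 0 | 6 | 20 |
| 1/5 | 6 | 4 | 4 | 4 | 18 |
| 1/2 | 4 | 4 | 4 | 6 | 20 |
| 1 | 4 | 2 | 8 | 4 | 18 |

Here $R=12$, and the price moves by $6=R/2$ in total.

### 4.2 Several Traders and Several Markets

The remaining constructions in this section use *pass-through markets*. There are $k$ strategic traders and one price taker, indexed by 0. A single producer makes $y=(y^0,\dots,y^k)$ at a joint cost. It sells the component $y^j$ to trader $j$, who resells it at no cost, within bounds that contain the producer's range.

If the input prices are the $p^j$ in (7), every trader acts optimally. So, to exhibit an equilibrium, it is enough to check that the producer's plan is optimal at these prices. The next result builds the cost as a supremum of tangent planes, following [18, Section 24].

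**Proposition 5.** *Fix $P$, $d_0$ and a nonempty set $\Delta\subset[0,1]^k$. Let $y^1,\dots,y^k\ge0$ and $Q\ge\sum_{j\ge1}y^j$ be bounded maps from $\Delta$ to $\mathbb R^M$. Suppose that a bounded function $G:\Delta\to\mathbb R$ satisfies*
$$G(\tilde\delta)-G(\delta)+\sum_{j=1}^k\delta^j\big(y^j(\delta),\ y^j(\tilde\delta)-y^j(\delta)\big)\ \ge\ \tfrac12|Q(\tilde\delta)-Q(\delta)|^2\tag{12}$$
*for all $\delta,\tilde\delta\in\Delta$. Then some pass-through market has, for each $\delta\in\Delta$, an equilibrium with strategic sales $y^j(\delta)$ and total sales $Q(\delta)$.*

*Proof.* Put $y^0:=Q-\sum_{j\ge1}y^j$. Define $p(\delta)$ by (7) with $\pi=PQ(\delta)+d_0$, and let
$$c_\delta:=G(\delta)+\langle d_0,Q(\delta)\rangle-\tfrac12|Q(\delta)|^2.$$
Expanding shows that
$$D(\tilde\delta,\delta):=c_{\tilde\delta}-c_\delta-\langle p(\delta),y(\tilde\delta)-y(\delta)\rangle$$
is the left-hand side of (12) minus the right-hand side. So $D\ge0$.

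Consider the finite convex function
$$c(y):=\sup_{\delta\in\Delta}\big\{c_\delta+\langle p(\delta),y-y(\delta)\rangle\big\}.$$
Since $D\ge0$, it satisfies $c(y(\delta))=c_\delta$, and hence $p(\delta)\in\partial c(y(\delta))$. Give the producer this cost, on any box in the nonnegative orthant containing all the $y(\delta)$. □

Given weights $w_j>0$ and vectors $\bar y^j\in\mathbb R^M_{\ge0}$, define
$$\theta_j(\delta):=\frac{w_j}{w_j+\delta^j},\qquad d(\delta,\tilde\delta)^2:=\sum_{j=1}^kw_j|\bar y^j|^2\big(\theta_j(\delta)-\theta_j(\tilde\delta)\big)^2.$$

**Theorem 6 (Every Nonexpansive Map Is a Price Map).** *Let $\varphi:\Delta\to\mathbb R^M$ satisfy $\|\varphi(\delta)-\varphi(\tilde\delta)\|\le d(\delta,\tilde\delta)$. Then there is a market with slope $P$ that has, for each $\delta\in\Delta$, an equilibrium with price $\varphi(\delta)$ and strategic sales $\theta_j(\delta)\bar y^j$.*

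*Proof.* Let $y^j:=\theta_j\bar y^j$. As $\varphi$ is bounded, $d_0$ can be chosen so that $Q:=P^{-1}(\varphi-d_0)\ge\sum_j\bar y^j$ on $\Delta$. Take $G:=\frac12\sum_jw_j|y^j-\bar y^j|^2$. Because $\delta^jy^j=w_j(\bar y^j-y^j)$, the left-hand side of (12) equals
$$\tfrac12\sum_jw_j|y^j(\tilde\delta)-y^j(\delta)|^2=\tfrac12d(\delta,\tilde\delta)^2.$$
The right-hand side is $\frac12\|\varphi(\tilde\delta)-\varphi(\delta)\|^2$, so Proposition 5 applies. □

**Corollary 7 (Characterization of Price Curves).** *Fix the slope $P$.*

1. *Fix also $\bar\delta$ and $\bar y^1,\dots,\bar y^k\ge0$. Up to monotone reparametrization, the price paths of markets with these competitive sales are exactly the curves of length at most $R/2$.*
2. *For $0<\eta<1$, the restrictions of price maps to $[\eta,1]^k$ are exactly the Lipschitz maps.*
3. *Every nonempty closed set $Z\subset[0,1]^k$ equals $\{\delta:\pi(\delta)=\hat\pi\}$ for some market and some $\hat\pi$.*

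*Proof.* In item 1, necessity is Theorem 2. For sufficiency, take $w=\bar\delta$ and $\Delta=\{t\bar\delta:t\in[0,1]\}$. On this segment, $d$ is the distance between the corresponding values of $\sigma=Rt/(1+t)\in[0,R/2]$.

In item 2, necessity follows from (6). For sufficiency, take the $\bar y^j$ large. For item 3, take all $\bar y^j\ne0$ and $\varphi(\delta)=\hat\pi+d(\delta,Z)\,\nu$, where $\|\nu\|=1$. □

**Remark 8 (Smooth Costs).** Costs are smooth in [14]. Piecewise linear costs fit that setting after adding variables. In Theorem 6 the cost can be made continuously differentiable whenever $\varphi$ has Lipschitz constant $L<1$ for $d$, by the interpolation device of [20].

Indeed, in that case $D\ge(1-L^2)d^2/2$ and $p$ is Lipschitz for $d$. So $D(\tilde\delta,\delta)\ge\frac\mu2|p(\tilde\delta)-p(\delta)|_2^2$ for some $\mu>0$. Replacing $y(\delta)$ by $y(\delta)-\mu p(\delta)$ and $c_\delta$ by $c_\delta-\frac\mu2|p(\delta)|_2^2$ lowers $D$ by exactly this amount. The resulting supremum therefore has subgradient $p(\delta)$ at $y(\delta)-\mu p(\delta)$. Its Moreau envelope with parameter $\mu$ has gradient $p(\delta)$ at $y(\delta)$.

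### 4.3 Paths in Their Own Parametrization

When the size of the traders is left free, no reparametrization is needed.

**Theorem 9 (Characterization of Price Paths).** *A map $\gamma:[0,1]\to\mathbb R^M$ is the price path of some market with slope $P$ if and only if it is Lipschitz as a function of $\sqrt t$ and $\gamma'\in L_2(0,1)$. One strategic trader, with $\bar\delta=1$, suffices.*

*Proof.* Necessity is (9). Conversely, suppose that $\|\gamma(t)-\gamma(s)\|\le L|\sqrt t-\sqrt s|$ and $\gamma'\in L_2$. For $u\in(0,1)$ define the lower semicontinuous function
$$h(u):=\sup_{0\le s<u<t\le1}\frac{\|\gamma(t)-\gamma(s)\|}{t-s}.$$
The first hypothesis gives $u\,h(u)^2\le L^2$. Also, $h$ is at most twice the Hardy–Littlewood maximal function of $\|\gamma'\|$. That operator maps $L_2$ into $L_2$ [19, Theorem 8.18], so $h\in L_2$. Put
$$r(t):=1+L^2+\int_t^1h^2,\qquad m(t):=t\,r(t),\qquad G(t):=\int_0^tm\,h^2.$$
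Then $m'=r-th^2\ge1$ almost everywhere.

Let $y^1(t):=r(t)\nu$, with $\nu\ge0$ and $|\nu|=1$. Choose $d_0$ so that $Q:=P^{-1}(\gamma-d_0)\ge y^1$. For $\delta=s$ and $\tilde\delta=t\ne s$, in either order, the left-hand side of (12) is
$$\int_s^t\big(m(u)-m(s)\big)h(u)^2du\ \ge\ \frac{\|\gamma(t)-\gamma(s)\|^2}{(t-s)^2}\int_s^t(u-s)\,du=\tfrac12\|\gamma(t)-\gamma(s)\|^2.$$
Proposition 5 concludes the proof. □

For instance, with $\alpha>0$, a price can follow $\pi_0\pm t^\alpha$ exactly when $\alpha>1/2$.

### 4.4 Exponentially Many Oscillations with Linear Costs

In Theorem 3 each oscillation requires new steps in the supply curves. General linear constraints are far more economical. Let $T(x):=\min\{2x,2-2x\}$, with $n$-th iterate $T^n$. The cost below is adapted from the sawtooth expansion of $x^2$ in [21]; see also [4].

**Theorem 10.** *For each $n\ge1$ and $\pi_0$ there is a market with $M=k=1$, linear costs, and $O(n)$ variables and constraints, such that*
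$$\pi(\delta)=\pi_0-2^{-n}\,T^n\Big(\frac{2\delta}{1+\delta}\Big).$$
*Its price path for $\bar\delta=1$ has the maximal length $R/2=1$. Each price in $(\pi_0-2^{-n},\pi_0)$ occurs for exactly $2^n$ values of $\delta$.*

*Proof.* Take a pass-through market with $d_0=\pi_0+2$. The producer chooses $g\in[0,1]^{n+1}$ subject to $g_i\le2g_{i-1}$ and $g_i\le2-2g_{i-1}$, for $i=1,\dots,n$. It delivers $y^1=2-g_0$ and $y^0=g_0+2^{-n}g_n$, so that $Q=2+2^{-n}g_n$. Its cost is
$$\pi_0Q+\frac12\Big(g_0-\sum_{i=1}^n4^{-i}g_i-4^{-n}g_n\Big).$$
Constant terms are represented by a variable fixed at 1.

Let $\sigma:=2\delta/(1+\delta)$ and $\hat g_i:=T^i(\sigma)$. At $\hat g$ the prices (7) are $p^0=\pi_0-2^{-n}\hat g_n$ and $p^1=p^0-\sigma$. At these prices, twice the producer's loss is, up to a constant,
$$\Lambda(g)=(1-2\hat g_0)g_0-\sum_{i=1}^n4^{-i}g_i-4^{-n}(1-2\hat g_n)g_n.$$

Put $e_i:=g_i-\hat g_i$. Let $s_i:=1$ if $\hat g_{i-1}\le1/2$, and $s_i:=-1$ otherwise. Then $1-2\hat g_{i-1}=s_i(1-\hat g_i)$, and feasibility of $g$ gives $e_i\le2s_ie_{i-1}$. Telescoping the terms $4^{-i}(1-2\hat g_i)e_i$, we find
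$$\Lambda(g)-\Lambda(\hat g)=2\sum_{i=1}^n4^{-i}(1-\hat g_i)(2s_ie_{i-1}-e_i)\ge0.$$
So $\hat g$ is an equilibrium plan. At $\delta=0$ it has $y^1=2$, whence $R=2$. The remaining claims hold because $T^n$ has $2^n$ linear pieces, each onto $[0,1]$. □

## 5 Calibration of Market Power

To calibrate the model is to find $\delta\in[0,1]^k$ such that $\pi(\delta)$ matches an observed price $\hat\pi$. By Corollary 7, even with known costs the set of solutions can be an arbitrary nonempty closed set. We now examine the effort needed to find one of its points.

### 5.1 Number of Model Runs

A *run* at $\delta$ returns some equilibrium for $\delta$, with all its plans and prices. A *black-box procedure* knows the demand and $\hat\pi$, and learns about the supply side only through runs, which it may choose adaptively. Its task is to output $\delta$ with $\|\pi(\delta)-\hat\pi\|\le\varepsilon$, given that an exact fit exists.

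**Theorem 11 (Grid Search Is Essentially Optimal).** *Consider markets in which feasible strategic sales satisfy $|y^j|\le1$. Then $\lceil\sqrt k/(2\varepsilon)\rceil^k$ runs suffice. Even for $M=1$, a randomized procedure that succeeds with probability at least $1/2$ on every such market needs, in the worst case, at least $\frac12\big(\sqrt k/(34\varepsilon)\big)^k-1$ runs.*

*Proof.* By (6), $\pi$ is 1-Lipschitz for the Euclidean distance in the coordinates $\sqrt{\delta^j}$. Divide each axis into $\lceil\sqrt k/(2\varepsilon)\rceil$ equal parts and run the model at the centers of the cells. One of these centers fits within $\varepsilon$.

For the lower bound we use the classical hidden-bump argument [17]. Take $w_j=\bar y^j=1$, so that $d$ is the Euclidean distance between the points $\theta(\delta)\in[1/2,1]^k$. Let $\Theta$ be a maximal $4\varepsilon$-separated subset of this cube. The balls of radius $4\varepsilon$ around its points cover the cube, and the unit ball has volume at most $(4.2/\sqrt k)^k$. Hence $\Theta$ has $N\ge(\sqrt k/(34\varepsilon))^k$ points.

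For each $\theta^*\in\Theta$, apply Theorem 6 to
$$\varphi(\delta)=\pi_0+\big[2\varepsilon-|\theta(\delta)-\theta^*|_2\big]^+,$$
with the common intercept $d_0=\pi_0+2\varepsilon+k$ and strategic sales bounded by 1. Let $\hat\pi=\pi_0+2\varepsilon$.

The open balls of radius $2\varepsilon$ around the points of $\Theta$ are disjoint. A successful output must lie in the ball around $\theta^*$. Outside that ball, the equilibrium built in Proposition 5 has the same plans and prices as for $\varphi\equiv\pi_0$.

When given the answers for $\varphi\equiv\pi_0$, a deterministic procedure with $n$ runs visits at most $n+1$ balls, counting its output. It fails whenever $\theta^*$ is the center of another ball. For uniformly random $\theta^*$ it therefore succeeds with probability at most $(n+1)/N$. By averaging, the same bound holds for randomized procedures. □

### 5.2 Complexity When All Data Are Known

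Suppose now that the polytopes, the demand, and convex quadratic costs are given by rational data. *Exact calibration* asks whether $\pi(\delta)=\hat\pi$ for some $\delta\in[0,1]^k$. For any given rational $\delta$, computing $\pi(\delta)$ is a convex quadratic program.

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals, and that it contains NP. By [1], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.

**Theorem 12 (Hardness of Exact Calibration).**

1. *Exact calibration is NP-hard for one strategic trader, one consumer market, and linear costs.*
2. *When $k$ and $M$ are part of the input, it is $\exists\mathbb R$-complete. This holds even with $P=-I$, no producers, separable quadratic costs, box constraints, and at most three traders in each consumer market.*

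*Proof of item 1.* Take a 3-SAT formula in variables $\xi_1,\dots,\xi_n$. For $x\in[0,1]$ let $g_1:=x$ and $g_{i+1}:=\min\{3g_i,1,3-3g_i\}$. Give the literal $\xi_i$ the value $[2-3g_i]^+$, and its negation the value $[3g_i-1]^+$. Let $f(x)\ge0$ be the sum, over the clauses, of the least value of a literal in the clause.

Opposite literals never vanish together, so a zero of $f$ yields a satisfying assignment. Conversely, the recursion maps each of $[0,1/3]$ and $[2/3,1]$ onto $[0,1]$. Hence $x$ can be chosen to place every $g_i$ in whichever of these two intervals we wish. Thus $f$ has a zero if and only if the formula is satisfiable.

We next simulate $f$ by linear constraints, in the spirit of [10]. Since $\min\{a,b\}=a-[a-b]^+$, the function $f$ is computed by a recursion of polynomial length,
$$\hat v_0=x,\qquad\hat v_i=[L_i(\hat v_0,\dots,\hat v_{i-1})]^+\quad(1\le i\le s),\qquad\hat v_s=f(x).$$
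Here the $L_i$ are affine, with integer coefficients bounded in absolute value by an integer $A\ge1$. By induction, $\hat v_i$ is $(A+1)^i$-Lipschitz in $x$. Let the integer $U\ge1$ bound all the $\hat v_i$, and put
$$\rho:=\frac1{9A+9},\qquad\beta:=\frac{\rho^s}{4U}.$$
All these numbers can be written with polynomially many bits.

Take a pass-through market with $d_0=\pi_0+2$, for any rational $\pi_0$. The producer chooses $v$ with $0\le v_0\le1$ and $[L_i(v)]^+\le v_i\le U$. It delivers $y^1=2-v_0$ and $y^0=v_0+\beta v_s$, at cost $\pi_0Q+v_0/2+\sum_{i\ge1}\rho^iv_i$. The price is then $\pi_0-\beta v_s$. Up to a constant, (4) amounts to minimizing
$$\frac{v_0}2+\psi(v)+\frac\delta2(2-v_0)^2,\qquad\text{where }\ \psi(v):=\sum_{i=1}^s\rho^iv_i+\frac{\beta^2v_s^2}2.\tag{13}$$

For feasible $v$ let $e:=v-\hat v(v_0)$. Then $e_0=0$ and $e_i\ge-A\sum_{l<i}|e_l|$, so that $e_i\ge|e_i|-2A\sum_{l<i}|e_l|$. Consequently,
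$$\psi(v)-\psi(\hat v(v_0))\ge\Big(1-\frac{2A\rho}{1-\rho}\Big)\sum_i\rho^i|e_i|-\beta^2U|e_s|\ge\frac14\sum_i\rho^i|e_i|.$$
Every minimizer of (13) therefore has the form $\hat v(x)$, and its price is $\pi_0-\beta f(x)$.

The function $x\mapsto\psi(\hat v(x))$ has Lipschitz constant at most $\sum_{i\ge1}9^{-i}+9^{-s}/4<1/4$. Hence the minimizer has $x=0$ for $\delta=1/16$, and $x=1$ for $\delta=1$. Since $y^1=2-x$ is continuous in $\delta>0$, every $x\in[0,1]$ occurs for some $\delta$. So $\hat\pi=\pi_0$ can be fitted if and only if $f$ has a zero.

*Proof of item 2.* Treat $\delta$ as an unknown. The agents' Karush–Kuhn–Tucker conditions, together with (3) and $\pi=\hat\pi$, form an existential formula of polynomial size. So the problem belongs to $\exists\mathbb R$.

For hardness, take a system as in [1], replacing any equation $xx=1$ by $x=1$. To each variable $x$ attach two traders, with factors $\delta_x$ and $\delta_x'$, and impose
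$$\frac1{\delta_x}+\frac1{\delta_x'}=8.\tag{14}$$
For factors in $(0,1]$, this says precisely that $1/\delta_x=4x-1$ and $1/\delta_x'=9-4x$ for some $x\in[1/2,2]$. In that case $16/(1+\delta_x)=16-4/x$. The equations $x=1$, $x+y=z$ and $xy=1$ become, respectively,
$$\frac1{\delta_x}=3,\qquad\frac1{\delta_x}+\frac1{\delta_y}+\frac1{\delta_z'}=7,\qquad\frac{16}{1+\delta_x}+\frac1{\delta_y}=15.\tag{15}$$

Merge repeated terms. For each equation in (14)–(15), with right-hand side $\hat Q$, create a consumer market with demand $16+\hat Q-Q$ and observed price 16. Each trader appearing in the equation may sell $q\in[0,16]$ there. Its cost is $(16-\alpha)q$ for a term $\alpha/\delta$, and $(16-\alpha)q+q^2/2$ for a term $\alpha/(1+\delta)$.

At price 16, total sales must be $\hat Q\le15$, so no upper bound is active. Zero sales are not optimal, because $\alpha>0$. The trader's optimality condition is thus $\delta q=\alpha$ or $(1+\delta)q=\alpha$, respectively. Hence the observed prices are equilibrium prices exactly when (14)–(15) hold. □

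The instances in item 1 involve exponentially small price differences. By Theorem 11, for fixed $k$ and normalized sales, a fit of inverse polynomial accuracy can be found in polynomial time whenever an exact fit exists.

## Concluding Remarks

The convex structure behind the equivalence in [14] determines prices uniquely and limits how far they travel as market power grows proportionally. It places no restriction on their direction. The ordering of prices reported there for the European network is therefore a property of that network and its data.

The difficulty of calibration comes from observing prices alone. If each trader's sales are observed too, the consistent factors are those with $(\hat\pi+\delta^jPy^j)_j\in\partial C(y)$, and they form a convex set.

Two questions remain open. Our converse results for several consumer markets use a joint cost, and we do not know whether pipeline networks with open access already produce all admissible curves. Also, Theorem 2 concerns proportional growth of the factors. It would be interesting to find the sharp length bound when traders acquire market power one after another.
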